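# The Least Variance per Function Value in the Unbiased Evaluation of Functional Integrals with Bounded Potentials

Claude

*Autonomous unpublished manuscript*

The integral $E\exp\int_0^T c(t,X(t))\,dt$ is to be computed from $n$ values, on average, of a measurable potential with $|c|\le\gamma$. Only these values are counted as cost. Put $M=\gamma T$. For every Markov process with known transition densities, the least worst-case relative mean square error is asymptotic to $M^2/n$, and unbiased estimators attain this asymptotic value. Without densities the constant can be exponential in $M$. For the Wiener process in a fixed dimension $d$ and large $M$, the optimal regime sets in at $n=M^{d+2}$, up to logarithmic factors. Below this threshold no scheme is appreciably better than the estimate zero.

## 1. Introduction

Let $X$ be a Markov process in $\mathbb R^d$ with measurable paths, $X(0)=0$, and a known transition function. Functional integrals of the form

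$$I(c)=E\exp\Big(\int_0^T c(t,X(t))\,dt\Big)\tag{1.1}$$

represent solutions of parabolic equations, partition functions, and likelihoods of diffusion models. Wagner [18] wrote (1.1) as the mass of a signed measure on finite sequences of space-time points, and estimated it without bias along the trajectories of an absorbing Markov chain. He pointed out that efficiency depends both on the variance and on the mean length of a trajectory, which is the mean number of values of $c$ used. Suppose that $c$ takes the values $\pm\gamma$, and put $M=\gamma T$. His optimal chain then has mean length $M$ and variance $e^{2M}-I(c)^2$, although $I(c)$ may be as small as $e^{-M}$.

This scheme is now known as the Poisson estimator. Its refinements [3, 8, 11] reduce the noise along a given path, but leave the variance of the exponential between paths. Particle methods have a relative variance that grows linearly in time under a uniform mixing condition [7], which the Wiener process does not satisfy. The complexity bounds of [17, 14] concern the order of convergence for smooth potentials at a fixed $M$. Recent long-time results treat Brownian motion among Poissonian obstacles [4] and the exact simulation of diffusions [5]. To our knowledge, the optimal dependence of the cost of (1.1) on $M$ has not been determined.

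The points produced in a run of Wagner's scheme form many more sequences than the trajectories that generated them, and a known transition density gives each sequence a weight. We therefore ask how small the product of variance and mean length can be made when the values of $c$ may be combined in any way.

By a *scheme* we mean a measurable randomized rule that evaluates $c$ at finitely many points and returns a number $\xi$. Each point, and the decision to stop, may depend on the earlier values. If they do not, the scheme is *nonadaptive*. Its *mean length* and its *error* are

$$\sup_c E(\text{number of evaluations}),\qquad \sup_c E\big(\xi/I(c)-1\big)^2,$$

where $c$ ranges over all Borel functions on $[0,T]\times\mathbb R^d$ with $|c|\le\gamma$. Any other bounded range reduces to this one by a constant shift. Let $\mathcal E(n)$ be the infimum of the errors of schemes with mean length at most $n$. Let $\mathcal E_{\rm u}(n)$ and $\mathcal E_{\rm na}(n)$ be the corresponding infima for unbiased and for nonadaptive schemes. The estimate $\xi=0$ has error one.

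Our first result is that, for every process with transition densities and every fixed $M$,

$$\lim_{n\to\infty}n\,\mathcal E(n)=\lim_{n\to\infty}n\,\mathcal E_{\rm u}(n)=\inf_n n\,\mathcal E_{\rm u}(n)=M^2.\tag{1.2}$$

This is also the optimal constant for the mean square error of the ordinary integral $\int_0^T c(t)\,dt$ (cf. [16]). Some assumption on the process is needed: for uniform motion with a random velocity, $\liminf n\,\mathcal E(n)\ge\sinh^2M$.

Our second result locates the onset of this regime. Let $X$ be the Wiener process in $\mathbb R^d$ and let $0<\varepsilon<1$. There is a constant $C=C(d,\varepsilon)$ such that, for all $M\ge C$,

$$\mathcal E(n)\ge1-\varepsilon\qquad\text{if } n\le C^{-1}(M/\log M)^{d+2},\tag{1.3}$$

$$(1-\varepsilon)\frac{M^2}{n}\le\mathcal E(n)\le\mathcal E_{\rm u}(n)\le(1+\varepsilon)\frac{M^2}{n}\qquad\text{if } n\ge CM^{d+2}\log M,\tag{1.4}$$

$$C^{-1}\min(1,M^{d+2}/n)\le\mathcal E_{\rm na}(n)\le C\min(1,M^{d+2}/n)\qquad\text{for all } n.\tag{1.5}$$

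Thus the error falls from nearly one to at most $M^{-d}$ while $n$ grows by a power of $\log M$. Beyond that point, adaptation gains a factor of exact order $M^d$.

For the Wiener process we simulate only the short time steps of Wagner's trajectories and sum over all ways of making the long ones. Summation over combinations of samples is familiar from stochastic meshes [6] and product-form estimators [13]. Sums over chains of Poisson points also occur as polymer partition functions [2]. The separate treatment of short steps matters because the heat kernel is not square integrable near the diagonal when $d\ge2$.

Section 2 contains estimates for the Wiener measure weighted by the potential. The estimators are constructed in Section 3, and their variance is reduced to the optimal level in Section 4. Section 5 contains the lower bounds, and Section 6 some remarks on the scope of the results.

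## 2. Basic Properties

By rescaling we assume from now on that $\gamma=1$ and $T=M$. Up to and including Proposition 5, $X$ is the standard Wiener process $w$ and $T\ge2$. The letter $C$ denotes constants depending only on $d$. Further dependence is shown by a subscript.

Write $z=(t,x)$ and $z'=(t',x')$. Let $p_s$ be the density of $w(s)$, and for $t<t'$ put $p(z,z')=p_{t'-t}(x'-x)$ and

$$K(z,z')=p(z,z')\,E\Big[\exp\int_t^{t'}c(s,w(s))\,ds\ \Big|\ w(t)=x,\ w(t')=x'\Big].$$

Then

$$e^{-(t'-t)}\le K(z,z')/p(z,z')\le e^{t'-t}.\tag{2.1}$$

We allow a terminal function $g>0$ whose logarithm has Lipschitz constant $L$. Put $V=1+L+\log T$ and

$$b(z)=\int K(z;T,x')g(x')\,dx',\qquad b(T,\cdot)=g,\qquad \tilde p(z,z')=\frac{K(z,z')b(z')}{b(z)}.$$

For $g=1$ we have $b(0,0)=I(c)$. Let $Q_z$ have the density $\exp(\int_t^Tc\,ds)\,g(w(T))/b(z)$ with respect to the Wiener measure started at $z$. It is a Markov law with transition density $\tilde p$.

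**Proposition 1.** *There is a constant $\kappa=\kappa(d)$ such that the following hold.*

(i) $|\log b(t,x)-\log b(t,\bar x)|\le\omega(|x-\bar x|)$, *where* $\omega(s)=C(Vs+\sqrt s)$.

(ii) $E\,b(t+s,x+w(s))^2\le\kappa\,b(t,x)^2$ *for* $0<s\le\min(V^{-2},T-t)$.

(iii) $\int_{t+h<t'<T}\tilde p(z,z')^2\,dz'\le C(T+h^{-d/2})$ *for* $0<h\le V^{-2}$.

*Proof.* Put $\tau=T-t$. We first show that

$$E_{Q_z}|w(t+s)-x|\le C(Vs+\sqrt s),\qquad 0<s\le\tau.\tag{2.2}$$

This is a stochastic counterpart of the logarithmic bound of Khanin, Khmelev, and Sobolevskii [12] on the velocity of action-minimizing paths.

Suppose that a vector $Z$ is $N(0,v\,\mathrm{Id})$ under the Wiener measure, and that its law under $Q_z$ has a relative density with second moment at most $e^a$. By the inequalities of Jensen and Schwarz, $\exp(E_{Q_z}|Z|^2/8v)\le e^{a/2}2^{d/4}$. Hence

$$E_{Q_z}|Z|\le C\sqrt{v(1+a)}.\tag{2.3}$$

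Let $Y(u)=(w(t+u)-x)/u$. For $Z=Y(\tau)$ we have $v=1/\tau$, and the relative density is at most $\exp(2\tau+L|w(T)-x|+L\sqrt{d\tau})$. We may take $a=C(1+\tau+L^2\tau)$, so that

$$E_{Q_z}|Y(\tau)|\le C(1+L+\tau^{-1/2}).$$

Next let $u<u'\le\min(2u,\tau)$ and $Z=Y(u)-Y(u')$. Under the Wiener measure, $Z$ is independent of $w(t+u')$ and has $v\le1/u$. Under $Q_z$, given $w(t+u')$, the path on $[t,t+u']$ has density at most $e^{4u}$ with respect to the Brownian bridge. Thus (2.3) gives $E_{Q_z}|Z|\le C(1+u^{-1/2})$.

Add these bounds for $u=s,2s,4s,\dots<\tau$, with $u'=\min(2u,\tau)$. The terms with $u<1$ sum to at most $Cs^{-1/2}$, and there are at most $1+\log_2T$ others. This proves (2.2).

Now let $s=|x-\bar x|$. If $s\ge\tau$, then $b(t,x)\le e^{2\tau+Ls}b(t,\bar x)$ by (2.1). If $0<s<\tau$, then (2.1) and Jensen's inequality give

$$\frac{b(t,\bar x)}{b(t,x)}\ge e^{-2s}E_{Q_z}\frac{p_s(w(t+s)-\bar x)}{p_s(w(t+s)-x)}\ge\exp\Big(-\frac{5s}2-E_{Q_z}|w(t+s)-x|\Big).$$

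Assertion (i) follows from (2.2) and symmetry.

By (i) and (2.1),

$$b(t,x)\ge e^{-s-E\omega(|w(s)|)}\,b(t+s,x),\qquad E\,b(t+s,x+w(s))^2\le b(t+s,x)^2\,Ee^{2\omega(|w(s)|)}.$$

Since $\omega(r)\le C(1+Vr)$ and $V\sqrt s\le1$, we obtain (ii).

For (iii), note that $\int\tilde p(z,z')^2dx'$ is at most the essential supremum of the density of $w(t')$ under $Q_z$. If $t+1\le t'\le T-1$, condition on $w(t'-1)$ and $w(t'+1)$. The conditional density is at most $e^4$ times that of the midpoint of a Brownian bridge, and so is at most $C$.

The other values of $t'$ form a set of length at most two. For these, condition on $w(t'-h)=\bar x$. The conditional density is at most $e^{2h}F/\int F$, where $F(x')=p_h(x'-\bar x)b(t',x')$. By (i),

$$F(x'+v)+F(x'-v)\ge2F(x')\exp\big(-|v|^2/2h-\omega(|v|)\big).$$

Integration over $|v|\le\sqrt h$ gives $F(x')\le Ch^{-d/2}\int F$. This proves (iii). ∎

## 3. Unbiased Estimators

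Let $g_0$ be the function $b$ for $c=0$. Expansion of the exponential, as in [18], gives the absolutely convergent series

$$b(z_0)=g_0(z_0)+\sum_{k\ge1}\int_{t_0<\dots<t_k<T}\ \prod_{i=1}^kp(z_{i-1},z_i)c(z_i)\;g_0(z_k)\,dz_1\cdots dz_k.\tag{3.1}$$

There is an analogous series for $K$.

Assume for the moment that $c$ vanishes outside $[0,T]\times D$, where $D$ is a cube. Fix $h\in(0,1)$ and an integrable function $q\ge q_0>0$ on $[0,T]\times D$. A *block* is a sequence $y=(z_1,\dots,z_j)$, $j\ge1$, with times in $[0,T]$ and $0<t_{i+1}-t_i\le h$. We write $y^-=z_1$, $y^+=z_j$, and

$$\Lambda(dy)=q(z_1)\,dz_1\prod_{i=2}^jp(z_{i-1},z_i)\,dz_i,\qquad \alpha(y)=\frac{c(z_1)\cdots c(z_j)}{q(z_1)}.$$

Let $\Pi$ be a Poisson process of blocks with intensity $\Lambda$. It can be generated by chains of Wagner's type. Their starting points form a Poisson process of intensity $q/(1-h)$. At each point the chain is absorbed with probability $1-h$. Otherwise it makes a time step uniform on $(0,h]$ and the corresponding Gaussian step in space. Trajectories that pass $T$ are discarded. The mean total number of points is at most

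$$(1-h)^{-2}\int q\,dz.\tag{3.2}$$

Call a sequence of blocks *admissible* if the first begins after $t_0$ and each later block begins more than $h$ after its predecessor ends. Define

$$\xi(z_0)=g_0(z_0)+\sum p(z_0,y_1^-)\,\alpha(y_1)\,p(y_1^+,y_2^-)\,\alpha(y_2)\cdots\alpha(y_m)\,g_0(y_m^+),\tag{3.3}$$

where the sum extends over all nonempty admissible sequences in $\Pi$. A backward recursion in time computes this sum in a number of steps quadratic in the number of blocks. One realization of $\Pi$ serves for all $z_0$.

**Proposition 2.** (i) $E\xi(z_0)=b(z_0)$.

(ii) *Let $h\le\min(V^{-2},1/(2\kappa))$. For a suitable $C$, put $\vartheta=C(T+h^{-d/2})/q_0$. If $\vartheta<1$, then*

$$\frac{\operatorname{Var}\xi(z_0)}{b(z_0)^2}\le\frac{1+Ch}{1-\vartheta}\int_{(t_0,T)\times D}\frac{\tilde p(z_0,z)^2c(z)^2}{q(z)}\,dz.\tag{3.4}$$

*Proof.* We use Mecke's formula [15, Chap. 4]: the expected sum of a nonnegative or integrable function over the $m$-tuples of distinct elements of $\Pi$ is its integral with respect to $\Lambda^m$. Every sequence $z_1,\dots,z_k$ in (3.1) splits into an admissible sequence of blocks in exactly one way, namely at its time gaps larger than $h$. This proves (i).

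For (ii) we may assume that the integral in (3.4) is finite. Expand $\xi(z_0)^2$ as a sum over pairs of admissible sequences, the empty one included. Group the pairs by their common blocks $y_1,\dots,y_m$. All remaining blocks are distinct, so Mecke's formula integrates them separately in the two sequences. The pairs with $m=0$ contribute $b(z_0)^2$. Therefore

$$\operatorname{Var}\xi(z_0)=\sum_{m\ge1}\int A(y_1,\dots,y_m)^2\prod_{i=1}^m\alpha(y_i)^2\Lambda(dy_i),\tag{3.5}$$

where the integrals extend over admissible sequences and

$$A=K^*(z_0,y_1^-)K^*(y_1^+,y_2^-)\cdots K^*(y_{m-1}^+,y_m^-)\,b^*(y_m^+).$$

The star means that $c$ is replaced by zero at times within distance $h$ of the common blocks. These are exactly the times at which admissibility forbids further points.

For the potential $|c|$ all terms in this calculation are nonnegative. Passing from $c$ to $|c|$ changes $\tilde p$ by a factor of at most $e^{4T}$. Hence the bound below, applied to $|c|$, also justifies the rearrangement for $c$.

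The starred potential differs from $c$ for a total time of at most $2hm$ in the factors of $A$. With $y_0^+=z_0$ it follows that

$$0\le\frac{A}{b(z_0)}\le\prod_{i=1}^me^{2h}\,\tilde p(y_{i-1}^+,y_i^-)\,\frac{b(y_i^+)}{b(y_i^-)}.$$

Insert this into (3.5) and integrate backward in time, using $|c|\le1$. Given the first point of a block, the integration of $e^{4h}b(y^+)^2/b(y^-)^2$ over its other points yields, by Proposition 1(ii), at most

$$e^{4h}\sum_{j\ge1}(\kappa h)^{j-1}\le1+Ch.$$

For $i\ge2$, the integration over $y_i^-$ yields at most $C(T+h^{-d/2})/q_0$ by Proposition 1(iii). Thus each block after the first contributes at most $\vartheta$. The first contributes at most $1+Ch$ times the integral in (3.4). Summation over $m$ proves (ii). ∎

We now remove the restriction on the support of $c$. Let $\eta>0$ be smaller than a constant depending only on $d$. Choose $D=[-C_\eta T,C_\eta T]^d$ so that $w$ leaves $D$ before time $T$ with probability at most $\eta^2e^{-4T}$. Put $c'=c\,1_D$.

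The difference $I(c)-I(c')$ is handled by Wagner's original estimator. With the points $t_i$ of a Poisson process of unit rate on $[0,T]$, independent of $w$, let

$$\zeta=e^T\Big(\prod_ic(t_i,w(t_i))-\prod_ic'(t_i,w(t_i))\Big).$$

Then $E\zeta=I(c)-I(c')$ and $|\zeta|\le e^T$. Moreover, $\zeta=0$ unless $w$ leaves $D$. Consequently,

$$E\zeta^2\le\eta^2e^{-2T}\le\eta^2I(c)^2.\tag{3.6}$$

For $I(c')$ we use (3.3) with $z_0=(0,0)$, $g=1$, and

$$h=\frac{\eta}{(1+\log T)^2},\qquad q(t,x)=\frac nT\Big(\frac\eta{|D|}+p_t(x)1_{\{t\le h\}}+f(t,x)\Big),\qquad q_0=\frac{\eta n}{T|D|}.\tag{3.7}$$

Here $f\ge0$ is any measurable function with $\int_Df(t,x)\,dx\le1$ for all $t$. Let $\hat I$ be the sum of this estimator and the average of $\lceil\eta n/T\rceil$ independent copies of $\zeta$. Finally, let $\rho(z)=\tilde p((0,0),z)$, computed for $c'$ and $g=1$.

**Proposition 3.** *Let $n\ge C_\eta T^{d+2}$. Then $\hat I$ is unbiased for $I(c)$, its mean length is at most $(1+C\eta)n$, and*

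$$\frac{\operatorname{Var}\hat I}{I(c)^2}\le(1+C\eta)\int_{(h,T)\times D}\frac{\rho^2}{q}\,dz+\frac{C\eta T}{n}.\tag{3.8}$$

*Furthermore,*

$$\int_{(h,T)\times D}\frac{\rho^2}{q_0}\,dz\le\frac{C_\eta T^{d+2}}n.\tag{3.9}$$

*Proof.* Unbiasedness follows from Proposition 2(i). The bound on the length follows from (3.2), since each copy of $\zeta$ uses $T$ values on average.

We have $h^{-d/2}\le C_\eta T$. Hence Proposition 1(iii) gives (3.9), and our assumption on $n$ gives $\vartheta\le\eta$. For $t\le h$, (2.1) and Proposition 1(ii) yield $\int\rho(t,x)^2/p_t(x)\,dx\le e^{2h}\kappa$. These times therefore contribute at most $C\eta T/n$ to the integral in (3.4).

By (3.6), $I(c')\le(1+\eta)I(c)$, and the average of the copies of $\zeta$ has variance at most $\eta TI(c)^2/n$. This proves (3.8). ∎

With $f=0$ and a fixed $\eta$, the scheme is nonadaptive and has error at most $CT^{d+2}/n$. Together with the estimate zero for smaller $n$, this proves the upper bound in (1.5).

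## 4. Variance Reduction

The choice $f=\rho$ would make the integral in (3.8) at most $T^2/n$. As in Neyman allocation for stratified sampling, we approximate this unknown choice in a preliminary run. The approximation must be accurate in the relative sense even where $\rho$ is small.

**Proposition 4.** *From at most $C_\eta T^{d+2}$ values of $c$ on average, one can construct a random function $f_1\ge0$ such that $\int_Df_1(t,x)\,dx\le1$ for all $t$ and*

$$P\big(f_1(z)\ge(1-C\eta)\rho(z)\big)\ge1-\eta\qquad\text{for every } z\in(h,T)\times D.$$

*Proof.* In this proof $K$ and $b$ refer to $c'$ and $g=1$. Thus $\rho=ub/I(c')$, where $u(z)=K((0,0),z)$. Let $\phi$ be the probability density proportional to $e^{-L|v|}$, with $L=C_\eta(1+\log T)$, and put

$$\tilde u(z)=\int\phi(v)K((0,v),z)\,dv.$$

Apply Proposition 1(i) to $b$, for which $V=1+\log T$. If the constant in $L$ is large enough, we obtain

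$$\int\tilde u(t,x)b(t,x)\,dx=\int\phi(v)b(0,v)\,dv\le(1+\eta)I(c').\tag{4.1}$$

Jensen's inequality and the symmetry of $\phi$ give

$$\phi*p_h\ge p_h\exp\Big(-\frac1{2h}\int|v|^2\phi(v)\,dv\Big)\ge e^{-\eta}p_h,$$

again if the constant in $L$ is large enough. Splitting $K$ at time $h$ and using (2.1), we conclude that

$$\tilde u(t,x)\ge e^{-3\eta}u(t,x),\qquad t>h.\tag{4.2}$$

By time reversal, $\tilde u(t,x)$ is the value at $(T-t,x)$ of the function $b$ belonging to the potential $c'(T-\cdot,\cdot)$ and to $g=\phi$. Hence both $b$ and $\tilde u$ can be estimated by (3.3). We use two independent Poisson processes, with the gap $h'=\eta/(1+L+\log T)^2$ and a constant intensity $q_1=C_\eta T$. By (3.2) this takes at most $C_\eta T^{d+2}$ values on average.

In each estimate we omit the blocks that begin within time $h'$ of the starting point. This amounts to replacing the potential by zero during that time, and so changes the mean by a factor between $e^{-\eta}$ and $e^\eta$. By Propositions 2(ii) and 1(iii), the relative variance is then at most $C(T+h'^{-d/2})/q_1$ at every starting point. Since $h'^{-d/2}\le C_\eta T$, the constant in $q_1$ can be chosen to make this as small as we wish.

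Let $H(z)$ be the product of the two estimates and let $\bar H=EH$. By independence we can arrange that

$$e^{-2\eta}\le\frac{\bar H}{\tilde ub}\le e^{2\eta},\qquad E|H-\bar H|\le\frac{\eta^2}2\bar H.$$

Put $f_1(z)=|H(z)|/\int_D|H(t,x')|\,dx'$, or zero if the denominator vanishes. For a fixed $z$, Markov's inequality shows that, with probability at least $1-\eta$, both

$$H(z)\ge(1-\eta)\bar H(z)\quad\text{and}\quad\int_D|H(t,x')|\,dx'\le(1+\eta)\int_D\bar H(t,x')\,dx'.$$

The assertion now follows from (4.1) and (4.2). ∎

**Proposition 5.** *Let $X$ be the Wiener process, $T\ge2$, and $\varepsilon>0$. If $n\ge C_\varepsilon T^{d+2}\log T$, then $\mathcal E_{\rm u}(n)\le(1+\varepsilon)T^2/n$.*

*Proof.* Let $f$ be the average of $k$ independent copies of $f_1$, and compute $\hat I$ with new random numbers. It is unbiased conditionally on $f$, so its variance is the mean of its conditional variance.

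Fix $z\in(h,T)\times D$. By Hoeffding's inequality, at least $(1-2\eta)k$ of the copies satisfy the inequality of Proposition 4 at $z$, except with probability $e^{-2\eta^2k}$. Outside this exceptional event, $q(z)\ge(1-C\eta)n\rho(z)/T$. On it we still have $q\ge q_0$. Since $\int\rho\,dz=T$, (3.9) gives

$$E\int_{(h,T)\times D}\frac{\rho^2}q\,dz\le(1+C\eta)\frac{T^2}n+e^{-2\eta^2k}\,\frac{C_\eta T^{d+2}}n.$$

With $k=\lceil C_\eta\log T\rceil$ the last term is at most $\eta T^2/n$. The preliminary runs use at most $\eta n$ values on average if $n\ge C_\eta T^{d+2}\log T$. By Proposition 3, the whole scheme has mean length at most $(1+C\eta)n$ and error at most $(1+C\eta)T^2/n$. It remains to replace $n$ by $n/(1+C\eta)$ and to choose $\eta$ small. ∎

We turn to general processes. We say that $X$ *has transition densities* if all its transition probabilities from time $t$ to time $u$, $0\le t<u<T$, are absolutely continuous with respect to one $\sigma$-finite measure $m$. Brownian bridges and isotropic stable processes are examples. The next construction gives the same constant, though without a bound on the required $n$.

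**Proposition 6.** *If $X$ has transition densities, then $\limsup_{n\to\infty}n\,\mathcal E_{\rm u}(n)\le T^2$ for every $T>0$.*

*Proof.* Let $O(\Delta)=\int_0^T1_\Delta(t,X(t))\,dt$ and $\nu_k=E\,O^{\otimes k}$. Then $\nu_k$ has mass $T^k$, and

$$I(c)=1+\sum_{k\ge1}\frac1{k!}\int c^{\otimes k}\,d\nu_k.$$

The measure $\nu_k$ is absolutely continuous with respect to $(dt\otimes m)^k$, and its marginals are multiples of $\nu_1$. It therefore has a density with respect to $\nu_1^k$.

Take a finite partition of space-time into cells $\Delta_1,\dots,\Delta_r$, discarding cells of $\nu_1$-measure zero. Let $\tilde\nu_k$ be obtained by averaging the density of $\nu_k$ over products of cells. Along refining partitions that generate the Borel sets, $\tilde\nu_k\to\nu_k$ in total variation, by martingale convergence. By dominated convergence we can fix a partition such that $\sum_kk\|\nu_k-\tilde\nu_k\|/k!\le\eta/2$.

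Let $a_i$ be the $\nu_1$-average of $c$ over $\Delta_i$, and put

$$J(a)=E\exp\sum_ia_iO(\Delta_i).$$

Then $\partial_iJ>0$ and $\sum_i\partial_iJ=TJ$. The term of degree $k$ in the Taylor series of $J$ is $\int c^{\otimes k}d\tilde\nu_k/k!$. If $J_N$ denotes the Taylor polynomial of degree $N$, it follows that

$$I(c)=J_N(a)+\sum_{k\ge1}\int c^{\otimes k}\,d\lambda_k,\qquad\lambda_k=\frac{\nu_k-1_{\{k\le N\}}\tilde\nu_k}{k!}.\tag{4.3}$$

Fix $N$ so large that $\sum_kk\|\lambda_k\|\le\eta$, and that $|J_N-J|\le\eta$ and $(\partial_iJ_N)^2\le(1+\eta)(\partial_iJ)^2$ on $[-1,1]^r$. None of these choices depends on $c$.

The $\lambda_k$ form one signed measure $\lambda$ on finite sequences of points. If $\lambda\neq0$, a sample from $|\lambda|/\|\lambda\|$ gives an unbiased estimator of the sum in (4.3). It is bounded by $\|\lambda\|\le\eta$ and has mean length at most $\eta/\|\lambda\|$. An average of such samples with mean length at most $\eta n$ has variance at most $(\eta+o(1))/n$.

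To estimate $J_N(a)$, first draw $\lceil\sqrt n\rceil$ points from $\nu_1(\cdot\mid\Delta_i)$ for each $i$, and let $\hat a_i$ be the mean of the values of $c$. Then draw

$$n_i=\Big\lceil\frac{n\,\partial_iJ(\hat a)}{TJ(\hat a)}\Big\rceil$$

new points in $\Delta_i$ in the same way. This uses $n+o(n)$ values, and every $n_i$ is of order $n$, uniformly in $\hat a$. In $J_N$, replace each power $a_i^j$ by the mean of all products of $j$ distinct new observations from $\Delta_i$.

The result is an unbiased $U$-statistic with a bounded kernel. By Hoeffding's variance formula [10], its conditional variance is at most $\sum_i(\partial_iJ_N(a))^2/n_i$ plus a term of order $n^{-2}$, uniformly in $c$. Also $\hat a\to a$ in probability, uniformly in $c$. Hence $n$ times the variance is at most

$$(1+\eta)\,TJ(a)\sum_i\partial_iJ(a)+o(1)=(1+\eta)T^2J(a)^2+o(1).$$

Finally, $|J(a)-I(c)|\le2\eta$ and $I(c)\ge e^{-T}$. Letting $n\to\infty$ and then $\eta\to0$ proves the assertion. ∎

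## 5. Lower Bounds

Following Bakhvalov [1], we test a scheme on potentials with random signs,

$$c_\sigma=c_0+s\sum_j\sigma_j1_{S_j},\qquad |c_\sigma|\le1.$$

Here $0<s\le1$, the $S_j$ are finitely many disjoint sets, and the $\sigma_j=\pm1$ are independent. One evaluation reveals at most one sign.

Suppose that every $S_j$ lies within a time interval of length $T/N$. For a fixed path, the time integral of $c_\sigma-Ec_\sigma$ then has variance at most $T^2/N$. Hence

$$E|I(c_\sigma)-I(Ec_\sigma)|\le Te^TN^{-1/2}.\tag{5.1}$$

The following is a form of the van Trees inequality [9] for relative error, combined with Wolfowitz's information bound for sequential sampling [19].

**Proposition 7.** *Let a family $c_\sigma$ be given for each $N$, with all signs of mean $\theta$. Suppose that $I(c_\sigma)\to\Psi(\theta)$ in probability as $N\to\infty$, for all $\theta$ in $\Theta=[\theta_0-a,\theta_0+a]\subset(-1,1)$. Let $\Psi$ be continuously differentiable, with $0\le\psi_0\le\Psi'/\Psi\le\psi_1$ on $\Theta$. If a scheme reveals on average at most $n'$ signs of every $c_\sigma$, then its error is at least*

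$$\psi_0^2\Big/\Big(n'\max_\Theta\frac1{1-\theta^2}+\Big(\frac\pi a+\psi_1\Big)^2\Big).\tag{5.2}$$

*Proof.* Truncating $\xi$ to $[e^{-T},e^T]$ does not increase the error. Given the random numbers of the scheme, a run that reveals the signs $\sigma_j$, $j\in R$, has probability $\prod_{j\in R}(1+\theta\sigma_j)/2$. Its logarithmic derivative in $\theta$ is $Z=\sum_{j\in R}(\sigma_j-\theta)/(1-\theta^2)$. Thus $\frac d{d\theta}E_\theta\xi=E_\theta\xi Z$. Wald's identities give $E_\theta Z=0$ and $E_\theta Z^2\le n'/(1-\theta^2)$.

Let $\psi=\Psi'/\Psi$ and $\varphi(\theta)=a^{-1}\cos^2(\pi(\theta-\theta_0)/2a)$. Integration by parts yields

$$\int_\Theta\psi\varphi\,d\theta=\int_\Theta E_\theta\Big[\Big(\frac\xi\Psi-1\Big)\Big(Z-\psi+\frac{\varphi'}\varphi\Big)\Big]\varphi\,d\theta.$$

We have $\int\varphi=1$ and $\int\varphi'^2/\varphi=\pi^2/a^2$. By the Schwarz inequality, $\int E_\theta(\xi/\Psi-1)^2\varphi\,d\theta$ is therefore at least (5.2). By bounded convergence, replacing $\Psi$ by $I(c_\sigma)$ changes this integral by $o(1)$ as $N\to\infty$. ∎

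**Proposition 8.** (i) *For every process, $\mathcal E(n)\ge(1-\varepsilon)T^2/n$ if $n\ge C_\varepsilon(1+T^2)$, and $\mathcal E_{\rm u}(n)\ge T^2/n$ for all $n>0$.*

(ii) *If $X(t)=tU$ with $U$ uniform on $[0,1]$, then $\liminf_{n\to\infty}n\,\mathcal E(n)\ge\sinh^2T$.*

(iii) *For the Wiener process and $T\ge C$, $\mathcal E_{\rm na}(n)\ge C^{-1}\min(1,T^{d+2}/n)$.*

*Proof.* We take $c_0=0$ and $s=1$ in all three cases.

For (i), cut space-time into $N$ equal time slices. Then $\Psi(\theta)=e^{T\theta}$, and the first bound is (5.2) with $\theta_0=0$ and $a=n^{-1/4}$. Averaging $k$ independent runs of an unbiased scheme shows that $\mathcal E_{\rm u}(n)\ge k\,\mathcal E(kn)$. The second bound follows as $k\to\infty$.

For (ii), let $S_j=\{(t,x):t>0,\ j-1\le Nx/t<j\}$, $1\le j\le N$. Then $I(c_\sigma)=N^{-1}\sum_je^{T\sigma_j}$, so $\Psi(\theta)=\cosh T+\theta\sinh T$. At $\theta_0=-\tanh T$ we have $(1-\theta_0^2)(\Psi'/\Psi)^2=\sinh^2T$. Apply (5.2) with $a=n^{-1/4}$.

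For (iii), place at least $T^d/C$ disjoint cubes of side $3\pi\sqrt d$ in the ball $|x|\le T/4$. On this ball the density of $w(T/2)$ is at least $(\pi T)^{-d/2}e^{-T/16}$. The first Dirichlet eigenfunction of a cube shows that a path started in its central half stays inside for time $T/2$ with probability at least $2^{-d/2}e^{-T/36}$. For large $T$, each cube therefore contains $w$ throughout $[T/2,T]$ with probability at least $e^{-T/8}$.

A nonadaptive scheme makes on average at most $n'=Cn/T^d$ evaluations in one of the sets $S=[T/2,T]\times\text{cube}$, whatever the potential. Cut this set into $N$ equal time slices. By (5.1), $\Psi(\theta)=I(\theta1_S)$. The function $\log\Psi$ is convex, vanishes at zero, and is at least $T/4-T/8$ at $1/2$. Hence $T/4\le\Psi'/\Psi\le T/2$ on $\Theta=[1/2,3/4]$, and (5.2) gives (iii). ∎

Together with Sections 3 and 4, this proves (1.2), (1.4), and (1.5). For (1.3) we need a potential under which many disjoint regions are so nearly tied that a very small change in any one of them makes it dominant.

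**Proposition 9.** *Let $X$ be the Wiener process and $0<\varepsilon<1$. If $T\ge C_\varepsilon$ and $n\le C_\varepsilon^{-1}(T/\log T)^{d+2}$, then $\mathcal E(n)\ge1-\varepsilon$.*

*Proof.* Put $\beta=1/(40d)$ and $\ell=A\log T$, where $A=A(d)$ is chosen below. Take a smooth compactly supported function $\chi$ such that

$$0\le\chi(v)\le\min(|v|^2,\beta),\qquad|\nabla\chi|\le\beta,\qquad\chi(v)=|v|^2\ \text{ for }|v|\le r_0,$$

with a sufficiently small $r_0=r_0(d)$. For $t\ge T/2$ define

$$F(t,x)=4\beta\ell\sum_{i=1}^d\cos(x_i/\ell)+2(T-t)\chi(x/T),\qquad c_0=-\partial_tF-\tfrac12\Delta F-\tfrac12|\nabla F|^2.$$

Put $c_0=0$ for $t<T/2$. Then $|c_0|\le1/2$ for large $T$.

By Itô's formula, $\exp\int_0^Tc_0\,dt$ equals $\exp[F(T/2,w(T/2))-F(T,w(T))]$ times the Girsanov density for the drift $\nabla F$ on $[T/2,T]$. Up to a factor between $e^{-\ell}$ and $e^\ell$, the Wiener measure with this weight can thus be described as follows. The position at time $T/2$ has the unnormalized density

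$$(\pi T)^{-d/2}\exp\big(T\chi(x/T)-|x|^2/T\big),\tag{5.3}$$

and afterwards the path is a diffusion with drift $\nabla F$. The function (5.3) equals $(\pi T)^{-d/2}$ for $|x|\le r_0T$, and its integral is at most $CT^{d/2}$.

Consider the cubes $D_1,\dots,D_k$ of side $\pi\ell$ whose centres are the points of $2\pi\ell\,\mathbb Z^d$ in the ball $|x|\le r_0T/2$. Their number satisfies $k\ge(T/\ell)^d/C$. Let $v$ be one coordinate of the diffusion, measured from the centre of a cube. For $\pi\ell/6\le|v|\le\pi\ell/2$, its drift points inward and has size at least $\beta$. For large $\ell$, the generator applied to $\cosh\beta v$ is therefore nonpositive there. For smaller $|v|$ it is at most $\cosh(\beta\pi\ell/6)$.

By optional stopping, a path started within distance one of the centre leaves the cube before time $T$ with probability at most

$$d(1+T)\frac{\cosh(\beta\pi\ell/6)}{\cosh(\beta\pi\ell/2)}.$$

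We choose $A$ so that this is at most $1/2$. Under the normalized weighted measure, the path then stays in any given $D_j$ throughout $[T/2,T]$ with probability at least $e^{-2\ell}T^{-d}/C\ge T^{-B}$, where $B=B(d)$.

Put $\Gamma_j=[T/2,T]\times D_j$ and $\delta=2(B+1)T^{-1}\log T$. It follows that

$$I(c_0+\delta1_{\Gamma_j})\ge T^{-B}e^{\delta T/2}I(c_0)=T\,I(c_0),\qquad j=1,\dots,k.\tag{5.4}$$

Cut every $\Gamma_j$ into $N$ equal time slices, and form $c_\sigma$ with $s=1/2$. Under $P_0$ let all signs have mean zero. Under $P_j$ let the signs in $\Gamma_j$ have mean $2\delta$ instead. For some $j$, a given scheme reveals on average at most $n/k$ signs of $\Gamma_j$ under $P_0$. By the chain rule, the relative entropy of the law of its run under $P_0$ with respect to that under $P_j$ is at most

$$-\frac n{2k}\log(1-4\delta^2)\le\frac{4\delta^2n}k\le Cn\Big(\frac{\log T}T\Big)^{d+2}.$$

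Our assumption makes this at most $\varepsilon^2/2$. By Pinsker's inequality, the two probabilities of any event determined by the run differ by at most $\varepsilon/2$.

We may suppose that the scheme has error at most one. Let $G=\{\xi\ge\sqrt T\,I(c_0)\}$. By (5.1), $P_0(G)\le(\sqrt T-1)^{-2}+o(1)$ as $N\to\infty$. Under $P_j$, (5.1) and (5.4) show that $\xi/I(c_\sigma)\le2/\sqrt T$ outside $G$, apart from an event of probability $o(1)$. The error is consequently at least

$$(1-2/\sqrt T)^2\big(1-\varepsilon/2-(\sqrt T-1)^{-2}\big),$$

which exceeds $1-\varepsilon$ for large $T$. ∎

## 6. Concluding Remarks

Wagner's lower bound on the variance applies to importance sampling with one sequence of points per trajectory. When transition densities exist, the sampled points can be recombined, and (1.2) shows that the exponential factor then disappears. Proposition 8(ii) shows that it can be unavoidable when different trajectories cannot be joined.

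We have counted only the values of $c$. The nonadaptive scheme of Section 3 is explicit and needs $O(n^2)$ arithmetic operations on average. The schemes of Section 4 also require the integration and sampling of known functions, and we have not bounded that work. We report no numerical experiments. The constants in (1.3)–(1.5) depend on $d$, and the lower bounds use rapidly oscillating, time-dependent potentials. Smooth potentials admit faster convergence in $n$ (cf. [14]).

The exponent $d+2$ of the threshold is exact, but (1.3) and (1.4) leave its logarithmic factor undetermined. Whether the threshold is the same for potentials independent of time also remains open.
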